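# Sampled Convex Programs without Worst-Case Violation: What Polynomially Many Samples Can Achieve

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known general bounds on the worst-case violation of a sampled convex program require a number of samples that is exponential in the dimension $d$ of the uncertainty set $\mathcal U$. We study what polynomially many samples can achieve when they may be drawn from any distribution on $\mathbb R^d$. A solution has conservatism $\gamma$ if it is feasible for all of $\mathcal U$ and is at least as good as the robust optimum for $\gamma\,\mathcal U$.

Let the constraint be a maximum of $K$ affine functions of the uncertainty, accessible only through evaluations. Let $\mathcal U$ be a convex body invariant under sign changes of the coordinates, and let $K$ be superpolynomial in $d$ with $\log K=d^{o(1)}$. We prove that the best exponent of $d$ in the conservatism equals the best exponent with which $\mathcal U$ can be approximated by a convex hull of polynomially many ellipsoids. The lower bound holds for all adaptive randomized methods, and independent sampling from a Gaussian mixture attains it.

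If $\mathcal U$ is also permutation invariant, we determine the conservatism explicitly, up to logarithmic factors, for every $K\ge4d^2+2$. For an ellipsoid, conservatism $1+\delta$ is attained with a sample size that is independent of $d$ and, for fixed $\delta$, polynomial in $K$ and the number of variables.

**Key words.** Sampled Convex Programs, Worst-Case Violation, Curse of Dimensionality, Oracle Complexity, Ellipsoidal Approximation.

## 1 Introduction

A robust convex program (RCP) imposes a constraint $f(x,u)\le0$ for every $u$ in an uncertainty set $\mathcal U\subset\mathbb R^d$. A sampled convex program (SCP) imposes it at $N$ random points only. Since SCP only evaluates the constraint, it applies when $f$ is computed by a simulation or by an inner optimization problem. The probability that its solution violates a fresh constraint is well understood [7, 8, 9], and the bounds on that probability do not involve $d$.

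Kanamori and Takeda [16] asked about the degree of violation, $\max_{u\in\mathcal U}f(x,u)$. They bounded it through a uniform lower bound on a tail probability, and the resulting sample size grows like $\delta^{-d}$ for accuracy $\delta$. They left the reduction of this number as an open problem. The approach was developed further in [17, 18, 20], and Mohajerin Esfahani, Sutter and Lygeros [18] remark that the exponential growth appears to be inherent.

It is indeed inherent as long as the samples lie in $\mathcal U$. For any distribution $P$ on the unit ball, averaging over directions gives a unit vector $\theta$ with $P\{\theta^\top u\ge1/2\}\le e^{-d/8}$. For the program $\min\{t:\theta^\top u\le t\}$, at least $e^{d/8}/2$ samples are then needed to bring the worst-case violation down to $1/2$ with probability $1/2$.

In robust optimization, however, the distribution is ours to choose. If $f$ can be evaluated outside $\mathcal U$, then the samples need not lie in $\mathcal U$. We therefore ask which uncertainty sets can be handled with polynomially many samples, and from which distribution the samples should be drawn. We require that no constraint in $\mathcal U$ be violated. As is customary for safe approximations [3], we measure the loss by the factor $\gamma$ by which $\mathcal U$ must be enlarged to account for the objective value.

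Our answer concerns constraints that are maxima of $K$ affine functions of $u$. Let $\alpha_M(\mathcal U)$ be the best factor within which $\mathcal U$ can be approximated by a convex hull of $M$ centered ellipsoids.

- For centrally symmetric $\mathcal U$ and $m$ variables, $O(mM)$ samples from a Gaussian mixture give $\gamma=\alpha_M(\mathcal U)$, up to a logarithmic factor (Theorem 2.6).
- Conversely, let $\mathcal U$ be invariant under sign changes, and let $K$ be sufficiently large relative to the number of evaluations. Then no method with polynomially many evaluations, adaptive or not, achieves a better exponent of $d$ (Theorem 2.11). This is the main result.
- If $\mathcal U$ is also permutation invariant, then the converse holds already for $K=4d^2+2$, and the optimal distribution is explicit (Theorem 4.2). Among the $\ell_p$ balls, only $p=1$ and $p=2$ admit bounded conservatism with polynomially many samples.

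If the $K$ affine functions are listed explicitly, each can be maximized over $\mathcal U$ directly. Our results concern constraints that are available only through evaluations.

Several ingredients have precedents. The relation between Gaussian chance constraints and ellipsoids is classical [3], as is the convergence of a scaled Gaussian sample to an ellipsoid [13]. Nemirovski and Shapiro [19] use amplified samples for chance constraints; see also [10]. Our upper bounds are built on these ideas. Hiding a halfspace from an oracle is a standard device [6], and our conditions on the sampling distribution resemble the randomized embeddings into $\ell_\infty$ studied in [1]. The reweighting by monomials in Section 3.2 is an instance of dependent random choice [12], which is used in a similar way in [2]. To our knowledge, the reduction of adaptive methods to independent sampling and the characterization by ellipsoids are new.

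The paper is organized as follows. Section 2 proves the upper bound and derives the main theorem from two lemmas, which are proved in Section 3. Section 4 treats min-max problems, Lipschitz constraints that are nonconvex in $u$, and common uncertainty sets. Section 5 contains concluding remarks.

## 2 Worst-case Violation for General Sampling Distributions

For $\gamma\ge1$, consider

$$(RCP_\gamma)\qquad \min_{x\in\mathcal X}\ c^\top x\quad\text{s.t.}\quad f(x,u)\le0\quad\forall u\in\gamma\,\mathcal U.$$

Given independent samples $u_1,\dots,u_N$ from a distribution $P$ on $\mathbb R^d$, consider also

$$(SCP_N)\qquad \min_{x\in\mathcal X}\ c^\top x\quad\text{s.t.}\quad f(x,u_i)\le0,\quad i=1,\dots,N.$$

When $(SCP_N)$ is feasible, $\hat x_N$ denotes its optimal solution, with ties broken lexicographically.

**Assumption 2.1.** (a) The set $\mathcal U\subset\mathbb R^d$ is compact and convex, and contains the origin in its interior.

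(b) The set $\mathcal X\subset\mathbb R^m$ is compact and convex. The function $f:\mathcal X\times\mathbb R^d\to\mathbb R$ is continuous, and is convex in $x$.

We write $h(\theta)=\max_{u\in\mathcal U}\theta^\top u$, and $\|\cdot\|$ denotes the Euclidean norm. We call $\mathcal U$ *sign-symmetric* if it is invariant under changing the sign of any coordinate.

Let $\mathcal F_K$ be the class of programs in which, for each $x$, the function $f(x,\cdot)$ is a maximum of at most $K$ affine functions. For example, the minimax regret constraint $\max_{y\in Y}a(u)^\top(x-y)\le t$ belongs to $\mathcal F_K$ when $a$ is affine and $Y$ is a polytope with $K$ vertices.

**Definition 2.2.** Suppose that $(RCP_\gamma)$ is feasible. A point $x\in\mathcal X$ is a *$\gamma$-solution* if

$$\max_{u\in\mathcal U}f(x,u)\le0\qquad\text{and}\qquad c^\top x\le\mathrm{opt}(RCP_\gamma).$$

Statements about $\gamma$-solutions always refer to programs for which $(RCP_\gamma)$ is feasible. Let $V(x)=P\{u:f(x,u)>0\}$ be the violation probability. We use the following form of the bound of Campi and Garatti [9], which allows the sampled program to be infeasible.

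**Theorem 2.3 (Calafiore [7]).** *For $\epsilon\in(0,1)$ and $N>m$,*

$$P^N\{(SCP_N)\text{ is feasible and }V(\hat x_N)>\epsilon\}\le\sum_{i=0}^m\binom Ni\epsilon^i(1-\epsilon)^{N-i}.$$

By the Chernoff bound, the right-hand side is at most $e^{m-N\epsilon/2}$. For a confidence parameter $\eta\in(0,1)$, we put

$$\Lambda=m+\log(2/\eta).$$

A good sampling distribution must reach every supporting hyperplane of $\mathcal U$, and must seldom go far beyond any given one.

**Definition 2.4.** Let $q,\beta\in(0,1)$. The distribution $P$ is *$(q,\beta,\gamma)$-admissible* if, for every $\theta\ne0$,

$$P\{\theta^\top u\ge h(\theta)\}\ge q,\tag{1}$$

$$P\{\theta^\top u>\gamma h(\theta)\}\le\beta.\tag{2}$$

Condition (1) plays the role of the uniform lower bound of the tail probability in [16]. Condition (2) replaces the requirement that $P$ be supported on $\mathcal U$. It concerns one direction at a time, so it can hold even if almost all samples lie far outside $\gamma\,\mathcal U$.

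**Lemma 2.5.** *Let $P$ be $(q,\beta,\gamma)$-admissible, and let $N\ge2\Lambda/q$.*

*(i) If $f$ is convex in $u$, then with probability at least $1-\eta/2$, either $(SCP_N)$ is infeasible or $\max_{u\in\mathcal U}f(\hat x_N,u)\le0$.*

*(ii) For a program in $\mathcal F_K$, $(SCP_N)$ returns a $\gamma$-solution with probability at least $1-\eta/2-NK\beta$.*

*Proof.* Suppose that $f(x,\bar u)>0$ for some $\bar u\in\mathcal U$, and let $\theta$ be a subgradient of $f(x,\cdot)$ at $\bar u$. Every $u$ with $\theta^\top u\ge h(\theta)$ satisfies $f(x,u)\ge f(x,\bar u)>0$. Hence $V(x)\ge q$, by (1) if $\theta\neq0$ and trivially if $\theta=0$. Theorem 2.3 with $\epsilon\uparrow q$ gives (i).

Next, let $x_\gamma$ solve $(RCP_\gamma)$, and write $f(x_\gamma,u)=\max_{k\le K}(a_k^\top u+b_k)$. Feasibility means that $\gamma h(a_k)+b_k\le0$ for all $k$, so (2) gives $V(x_\gamma)\le K\beta$. Thus $x_\gamma$ is feasible for $(SCP_N)$ with probability at least $1-NK\beta$. Together with (i), this proves (ii). ■

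Let $\mathcal U=-\mathcal U$. Define $\alpha_M(\mathcal U)$ as the least $\alpha$ for which there are $d\times d$ matrices $A_1,\dots,A_M$ with

$$\max_{\ell}\|A_\ell^\top\theta\|\le h(\theta)\le\alpha\max_\ell\|A_\ell^\top\theta\|\qquad\text{for all }\theta.\tag{3}$$

Equivalently, the convex hull $H$ of the ellipsoids $\{A_\ell v:\|v\|\le1\}$ satisfies $H\subset\mathcal U\subset\alpha H$. Degenerate ellipsoids, such as segments, are allowed. By John's theorem, $\alpha_M(\mathcal U)\le\alpha_1(\mathcal U)\le\sqrt d$.

Let $z$ be a standard Gaussian vector in $\mathbb R^d$, and let $\bar\Phi(s)$ be the probability that a standard Gaussian variable exceeds $s$.

**Theorem 2.6.** *Suppose that (3) holds, and let $s>0$. Let $P$ be the distribution of $(\alpha/s)A_\ell z$, where $\ell$ is uniform on $\{1,\dots,M\}$ and independent of $z$. Put*

$$N=\left\lceil\frac{2\Lambda M}{\bar\Phi(s)}\right\rceil,\qquad\gamma=\alpha\left(1+\frac2{s^2}\log\frac{6\Lambda MK}{\eta}\right)^{1/2}.$$

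*Then, for every program in $\mathcal F_K$ with at most $m$ variables, $(SCP_N)$ returns a $\gamma$-solution with probability at least $1-\eta$. In particular, one can achieve*

$$\gamma=\alpha\sqrt{1+2\log(6\Lambda MK/\eta)}\quad\text{with}\quad N\le14\Lambda M,\tag{4}$$

*and, for every $\delta>0$,*

$$\gamma\le(1+\delta)\alpha\quad\text{with}\quad N\le9\Lambda M\,(6\Lambda MK/\eta)^{1/\delta}.\tag{5}$$

*Proof.* Given $\ell$, the variable $\theta^\top u$ is a centered Gaussian variable. Its standard deviation is at most $\alpha h(\theta)/s$ for every $\ell$, and is at least $h(\theta)/s$ for some $\ell$. Hence $P$ is admissible with $q=\bar\Phi(s)/M$ and $\beta=\bar\Phi(\kappa s)$, where $\kappa=\gamma/\alpha$. Since $e^{t^2/2}\bar\Phi(t)$ is decreasing and $N\le3\Lambda M/\bar\Phi(s)$,

$$NK\beta\le3\Lambda MK\,e^{-(\kappa^2-1)s^2/2}=\eta/2,$$

and Lemma 2.5 applies. For (4), take $s=1$. For (5), take $s^2=\delta^{-1}\log(6\Lambda MK/\eta)$ and use $\bar\Phi(s)\ge e^{-s^2}/3$. ■

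We now compare this scheme with all methods that learn about the constraint by evaluating it.

**Definition 2.7.** A *black-box method* is a measurable, possibly randomized procedure that knows $\mathcal U$, $\mathcal X$ and $c$. It chooses points $u_1,\dots,u_N\in\mathbb R^d$ one after another, and then outputs a point of $\mathcal X$. The answer at $u_i$ consists of $f(\cdot,u_i)$ and may include any other local information, such as subgradients in $u$. We require only that two constraints that agree on a neighborhood of $\mathcal X\times\{u_i\}$ give the same answer.

It is an *$(N,K,\gamma)$-method* if it returns a $\gamma$-solution with probability at least $2/3$ for every program in $\mathcal F_K$ with $m=1$.

The converse of Theorem 2.6 rests on two lemmas. We put $K_0(\beta)=c_0(d/\beta)\log(2/\beta)$, where $c_0$ is a sufficiently large absolute constant.

**Lemma 2.8.** *Let $\beta\in(0,1)$ and $K\ge K_0(\beta)$. If an $(N,K,\gamma)$-method exists, then there is a $(1/(3N),\beta,\gamma)$-admissible distribution supported on the box*

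$$D=\{u:\pm e_i^\top u\le\gamma h(\pm e_i),\ i=1,\dots,d\}.$$

**Lemma 2.9.** *Let $\mathcal U$ be sign-symmetric, and let $j\ge1$ be an integer. Suppose that a $(q,\beta,\gamma)$-admissible distribution on $D$ exists with $\beta\le q/(96d^{2j+1})$. Then*

$$\alpha_{d^{j-1}}(\mathcal U)\le\gamma\,(2/q)^{1/(2j)}\sqrt{12\log(2/q)}.$$

Both lemmas are proved in Section 3. The first one needs no symmetry. It shows that adaptivity can be removed without any loss in $\gamma$, at the price of handling fewer affine pieces.

**Theorem 2.10.** *Let $K'\geq1$ and $\beta=\eta/(14N\Lambda K')$. Suppose that an $(N,K,\gamma)$-method exists with $K\ge K_0(\beta)$. Then there is one distribution with the following property. For every program in $\mathcal F_{K'}$ with at most $m$ variables, the sampled program with $\lceil6N\Lambda\rceil$ samples returns a $\gamma$-solution with probability at least $1-\eta$.*

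*Proof.* Combine Lemmas 2.8 and 2.5, noting that $\lceil6N\Lambda\rceil K'\beta\le\eta/2$. ■

We can now prove the main result.

**Theorem 2.11.** *(a) Let $\mathcal U$ be sign-symmetric, let $j\ge1$ be an integer, and let $K\ge K_0\big(1/(288Nd^{2j+1})\big)$. Every $(N,K,\gamma)$-method satisfies*

$$\gamma\ge\frac{\alpha_{d^{j-1}}(\mathcal U)}{(6N)^{1/(2j)}\sqrt{12\log(6N)}}.$$

*(b) Let $\mathcal U_d\subset\mathbb R^d$ be sign-symmetric convex bodies. Suppose that $\log K_d/\log d\to\infty$ and $\log K_d=d^{o(1)}$. For each of the following statements, consider the set of $\rho\ge0$ for which it holds with some positive integer $A$ and all large $d$.*

1. *$\alpha_{d^A}(\mathcal U_d)\le d^\rho$.*
2. *There are a distribution and a number $N\le d^A$ such that $(SCP_N)$ returns a $d^\rho$-solution with probability at least $2/3$, for every program in $\mathcal F_{K_d}$ with at most $d$ variables.*
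3. *A $(d^A,K_d,d^\rho)$-method exists.*

*These three sets have the same infimum.*

*Proof.* Part (a) follows from Lemmas 2.8 and 2.9 with $q=1/(3N)$.

For (b), let $\rho'>\rho$. Statement 1 for $\rho$ implies statement 2 for $\rho'$, by (4) with $m=d$ and $\eta=1/3$, because $\log K_d=d^{o(1)}$. Statement 2 implies statement 3, because $(SCP_N)$ is a black-box method.

Finally, assume statement 3 for $\rho$, and fix $j$ with $A/(2j)<\rho'-\rho$. The threshold for $K$ in (a) is then bounded by a polynomial in $d$, so $K_d$ exceeds it for large $d$. Part (a) gives $\alpha_{d^{j-1}}(\mathcal U_d)\le d^{\rho'}$ for large $d$, which implies statement 1 for $\rho'$. ■

## 3 Lower Bound for Conservatism

### 3.1 From adaptive methods to sampling distributions

We first show that a method must search for a hidden constraint while staying inside any polyhedron with few facets that contains $\gamma\,\mathcal U$.

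**Lemma 3.1.** *Suppose that an $(N,K,\gamma)$-method exists. Let $T$ be a set of at most $K-2$ vectors with $h(\theta)=1$ for all $\theta\in T$, and put*

$$C_T=\{u:\theta^\top u\le\gamma\ \text{ for all }\theta\in T\}.$$

*Then some distribution on $C_T$ satisfies (1) with $q=1/(3N)$.*

*Proof.* Put $\psi(u)=\max\{\gamma,\max_{\theta\in T}\theta^\top u\}$ and $g_0=\psi-\gamma$. For a vector $\xi$ with $h(\xi)=1$ and a number $\tau\in(0,1)$, put

$$g_1(u)=\max\{g_0(u),\ \xi^\top u-\tau\}.$$

Consider the two programs that minimize $t\in[0,\gamma]$ subject to $g_k(u)-t\le0$, for $k=0,1$. Both belong to $\mathcal F_K$, and $(RCP_\gamma)$ is feasible for both. Since $g_0$ vanishes on $\gamma\,\mathcal U$, the only $\gamma$-solution of the first program is $t=0$. Every $\gamma$-solution of the second satisfies $t\ge1-\tau>0$.

Run the method on both programs with the same random seed. With probability at least $1/3$ both runs succeed, and then their outputs differ. Let $u_1,\dots,u_N$ be the queries in the run on $g_0$. Their distribution does not depend on $\xi$ or $\tau$. If $\xi^\top u_i-\tau<g_0(u_i)$ for every $i$, then $g_1=g_0$ near every query, and the two runs coincide. Hence, with probability at least $1/3$, some query satisfies

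$$\xi^\top u_i\ge\tau+\psi(u_i)-\gamma\ge\frac{\tau}{\gamma}\,\psi(u_i).$$

The last inequality holds because $\tau\le\gamma\le\psi(u_i)$.

The points $v_i=\gamma u_i/\psi(u_i)$ lie in $C_T$, and we have shown that $\max_i\xi^\top v_i\ge\tau$ with probability at least $1/3$. Letting $\tau\uparrow1$ gives the same statement with $\tau=1$. The distribution of $v_i$, with $i$ chosen uniformly, therefore has the required property. ■

The distribution in Lemma 3.1 depends on $T$. We remove this dependence by a minimax argument.

*Proof of Lemma 2.8.* Let $T_0$ consist of the $2d$ vectors $\pm e_i/h(\pm e_i)$, so that $C_{T_0}=D$. Let $\mathcal M$ be the set of distributions on $D$ that satisfy (1) with $q=1/(3N)$. It is convex, and it is nonempty by Lemma 3.1. It is weakly compact, because the mass of a closed halfspace is upper semicontinuous under weak convergence.

For $P\in\mathcal M$ and a finitely supported distribution $\pi$ on $\{\theta:h(\theta)=1\}$, put

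$$F(P,\pi)=\int\pi\{\theta:\theta^\top u>\gamma\}\,dP(u).$$

Fix $\pi$. Halfspaces in $\mathbb R^d$ have VC dimension $d+1$. By the $\epsilon$-net theorem [4, 14], the support of $\pi$ has a subset $T_1$ of size $O((d/\beta)\log(2/\beta))$ that meets every open halfspace of $\pi$-measure greater than $\beta$. Thus every $u\in C_{T_1}$ satisfies $\pi\{\theta:\theta^\top u>\gamma\}\le\beta$.

If $c_0$ is large enough, then $|T_0\cup T_1|\le K-2$. Lemma 3.1, applied to $T_0\cup T_1$, gives $P\in\mathcal M$ with $F(P,\pi)\le\beta$.

The function $F$ is affine in each argument. It is lower semicontinuous in $P$, because it is a convex combination of masses of open halfspaces. Since $\mathcal M$ is compact, Fan's minimax theorem [11] gives

$$\min_{P\in\mathcal M}\sup_\pi F(P,\pi)=\sup_\pi\min_{P\in\mathcal M}F(P,\pi)\le\beta.$$

Taking $\pi$ to be a point mass shows that a minimizer satisfies (2). ■

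### 3.2 From sampling distributions to ellipsoids

The ellipsoids will be covariance ellipsoids of $P$ after reweighting by monomials. Condition (2) keeps them inside $\mathcal U$, and condition (1) forces one of them to be wide in any given direction. In this subsection, $u_i$ denotes the $i$th coordinate of $u$.

*Proof of Lemma 2.9.* By a diagonal change of variables, we may assume that $h(e_i)=1$ for all $i$. Sign symmetry then gives $\pm e_i\in\mathcal U$, so $\|\theta\|_\infty\le h(\theta)$. Also, $D=[-\gamma,\gamma]^d$. Multiplying the coordinates of $u$ by independent random signs preserves (1) and (2). We may therefore assume that, given $(|u_i|)_{i\le d}$, the signs are independent and uniform.

Put

$$Z_\theta=\gamma^{-2}\sum_{i=1}^d\theta_i^2u_i^2,\qquad\lambda=\frac1{2\gamma^2\log(2/q)}.$$

We have to prove that

$$\alpha_{d^{j-1}}(\mathcal U)^2\le6(2/q)^{1/j}/\lambda.\tag{6}$$

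If $\lambda<1/d$, this follows from John's theorem. We assume from now on that $\lambda\ge1/d$.

*Step 1: tails of $Z_\theta$.* Let $h(\theta)=1$, so that $0\le Z_\theta\le d$. Given the absolute values of the coordinates, $\theta^\top u$ is a sum of independent signed terms with variance $\gamma^2Z_\theta$.

If $Z_\theta\le\lambda$, then Hoeffding's inequality bounds the conditional probability of $\theta^\top u\ge1$ by $\exp(-1/(2\gamma^2\lambda))=q/2$. So (1) implies $P\{Z_\theta>\lambda\}\ge q/2$, and hence

$$E Z_\theta^j\ge\frac q2\lambda^j\ge\frac q2d^{-j}.\tag{7}$$

The fourth moment of a sum of independent signed terms is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, such a sum exceeds $1/\sqrt2$ times its standard deviation with probability at least $1/24$, provided that the variance is positive. So (2) implies

$$P\{Z_\theta>2\}\le24\beta.\tag{8}$$

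*Step 2: ellipsoids inside $\mathcal U$.* For $I=(i_1,\dots,i_{j-1})\in\{1,\dots,d\}^{j-1}$, put

$$w_I(u)=\prod_{k=1}^{j-1}(u_{i_k}/\gamma)^2\in[0,1].$$

Call $I$ *heavy* if $Ew_I\ge24\beta d$, and *light* otherwise. For heavy $I$, define the positive semidefinite quadratic form

$$Q_I(\theta)=\frac{E[w_IZ_\theta]}{Ew_I}.$$

If $h(\theta)=1$, then (8) gives $E[w_IZ_\theta]\le2Ew_I+24\beta d\le3Ew_I$. By homogeneity,

$$Q_I(\theta)\le3h(\theta)^2\qquad\text{for all }\theta.\tag{9}$$

*Step 3: every direction is covered.* Let $h(\theta)=1$, and put $a_I=\prod_k\theta_{i_k}^2\in[0,1]$. Then $Z_\theta^{j-1}=\sum_Ia_Iw_I$, and consequently

$$EZ_\theta^j=\sum_Ia_I\,E[w_IZ_\theta].$$

The light indices contribute at most $d^{j-1}\cdot d\cdot24\beta d\le(q/4)d^{-j}$ to this sum. By (7), this is at most half of the total. In particular, heavy indices exist, and

$$\frac12EZ_\theta^j\le\max_{I\text{ heavy}}Q_I(\theta)\cdot\sum_Ia_IEw_I=\max_{I\text{ heavy}}Q_I(\theta)\cdot EZ_\theta^{j-1}.$$

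Since $EZ_\theta^{j-1}\le(EZ_\theta^j)^{1-1/j}$, inequality (7) yields

$$\max_{I\text{ heavy}}Q_I(\theta)\ge\frac12(EZ_\theta^j)^{1/j}\ge\frac\lambda2\left(\frac q2\right)^{1/j}.\tag{10}$$

Choose diagonal matrices $A_I$ with $\|A_I^\top\theta\|^2=Q_I(\theta)/3$. There are at most $d^{j-1}$ of them. By (9) and (10), they satisfy (3) with $\alpha^2=6(2/q)^{1/j}/\lambda$. This proves (6). ■

## 4 Worst-case Violation for Particular Robust Optimization

### 4.1 Ellipsoidal uncertainty and min-max problems

Let $\mathcal U$ be the unit ball; other ellipsoids reduce to it by an affine change of variables. Here $\alpha_1(\mathcal U)=1$. By (5), at most $9\Lambda(6\Lambda K/\eta)^{1/\delta}$ Gaussian samples give conservatism at most $1+\delta$, in every dimension $d$.

Consider the min-max problem with value $v^*=\min_{x\in\mathcal X}\max_{u\in\mathcal U}f(x,u)$, where $f$ has $K$ affine pieces and is $L$-Lipschitz in $u$. Write it with the constraint $f(x,u)-t\le0$, where $t$ ranges over a sufficiently large compact interval. Every $(1+\delta)$-solution $(\hat x,\hat t)$ satisfies

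$$v^*\le\max_{u\in\mathcal U}f(\hat x,u)\le\hat t\le v^*+L\delta.$$

With high probability, the sampled value is thus an upper bound on the true worst-case cost of the computed decision.

The test problem of [16] has $K=1$ and $16$ variables, including $t$. For $\eta=0.01$, the formula in Theorem 2.6 gives $N\approx7.1\times10^3$ for $\gamma=2$ and $N\approx8.5\times10^5$ for $\gamma=1.5$, whatever $d$ is.

For the ball, convexity in $u$ can be dropped. The dimension is then replaced by a Gaussian width.

**Theorem 4.1.** *Let $\mathcal U$ be the unit ball, and let $(RCP_1)$ be feasible. Suppose that for each $x\in\mathcal X$ there is a seminorm $\|\cdot\|_x\le\|\cdot\|$ such that $E\|z\|_x\le w$ and*

$$|f(x,u)-f(x,v)|\le L\|u-v\|_x\qquad\text{for all }u,v\in\mathbb R^d.$$

*For $\delta>0$, put*

$$s^2=\max\left\{\frac{16w^2}{\delta^2},\ \frac2\delta\log\frac{10\Lambda}\eta\right\},\qquad N=\lceil4\Lambda e^{s^2/2}\rceil.$$

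*Draw $N$ samples distributed as $z/s$, and impose the constraints $f(x,u_i)\le L\delta$. With probability at least $1-\eta$, this program is feasible and its solution satisfies*

$$c^\top\hat x_N\le\mathrm{opt}(RCP_1),\qquad\max_{u\in\mathcal U}f(\hat x_N,u)\le\tfrac32L\delta.$$

*Proof.* The symmetric set $B_x=\{v:\|v\|_x\le2w\}$ has Gaussian measure at least $1/2$. For $\bar u\in\mathcal U$, the formula for a shifted Gaussian density and symmetry give

$$\Pr\{z\in s\bar u+B_x\}=e^{-s^2\|\bar u\|^2/2}\,E[\cosh(s\bar u^\top z);\,z\in B_x]\ge q:=\tfrac12e^{-s^2/2}.$$

On this event, $f(x,z/s)\ge f(x,\bar u)-L\delta/2$. Hence any $x$ with worst-case violation greater than $3L\delta/2$ violates the relaxed constraint with probability at least $q$. By Theorem 2.3, such an $x$ is returned with probability at most $\eta/2$.

Let $x^*$ solve $(RCP_1)$, and put $t=(s^2+2\log(10\Lambda/\eta))^{1/2}$. The Gaussian isoperimetric inequality [5] implies that the Euclidean $t$-neighborhood of a set of measure at least $1/2$ has measure at least $1-e^{-t^2/2}$. Since $Ne^{-t^2/2}\le\eta/2$, all samples lie in $s^{-1}B_{x^*}+(t/s)\,\mathcal U$ with probability at least $1-\eta/2$.

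We have $2w/s\le\delta/2$ and $t/s\le1+\delta/2$. On the above event, every sample is therefore within $\|\cdot\|_{x^*}$-distance $\delta$ of $\mathcal U$. So $x^*$ satisfies all the relaxed constraints. ■

Euclidean Lipschitz continuity alone gives $w\le\sqrt d$. If $f(x,\cdot)$ depends only on the projection of $u$ onto a $k$-dimensional subspace, then $w\le\sqrt k$. The subspace may vary with $x$ and need not be known.

### 4.2 Common uncertainty sets

Many uncertainty sets in use are invariant under permutations as well as sign changes. Scale such a set so that $h(e_i)=1$, and let $r$ be the radius of the largest centered ball that it contains. Define

$$\alpha(\mathcal U)=\max_{\theta\ne0}\frac{h(\theta)}{\max\{\|\theta\|_\infty,\ r\|\theta\|\}}.$$

For these sets, one ball and $d$ segments suffice, and the threshold for $K$ does not depend on $N$.

**Theorem 4.2.** *Let $\mathcal U$ be invariant under permutations and sign changes, and scaled as above.*

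*(i) For programs in $\mathcal F_K$ with at most $m$ variables, at most $14\Lambda(d+1)$ independent samples give, with probability at least $1-\eta$, a $\gamma$-solution with*

$$\gamma=\alpha(\mathcal U)\sqrt{1+2\log(6\Lambda(d+1)K/\eta)}.$$

*(ii) If $K\ge4d^2+2$, then every $(N,K,\gamma)$-method satisfies*

$$\gamma\ge\frac{\alpha(\mathcal U)}{1+\log(3N)}.$$

*Proof.* For (i), apply (4) to the matrices $e_ie_i^\top$, $i=1,\dots,d$, and $rI$.

For (ii), choose $\theta_0$ with $h(\theta_0)=1$ and $\|\theta_0\|=1/r$. Take a Hadamard matrix whose order is a power of two between $d$ and $2d-1$, and keep its first $d$ columns. Its rows are then sign vectors $\sigma$ for which the average of $\sigma\sigma^\top$ is $I$.

Let $T$ consist of the vectors $\pm e_i$ and the coordinatewise products of each $\pm\sigma$ with each cyclic shift of $\theta_0$. Then $|T|\le4d^2$, and $h=1$ on $T$. The average of $(\theta^\top u)^2$ over these products equals $\|u\|^2/(r^2d)$. Hence every $u\in C_T$ satisfies

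$$\|u\|_\infty\le\gamma,\qquad\|u\|^2\le\gamma^2r^2d.$$

Choose $\xi$ with $\|\xi\|_\infty\le1$, $r\|\xi\|\le1$ and $h(\xi)=\alpha(\mathcal U)$. Let $\xi'$ be a uniformly random signed permutation of $\xi$. The variables $|\xi'_i|$ form a random permutation of fixed numbers, so they are negatively associated [15]. Thus the mean of a product of nonnegative increasing functions of the separate variables is at most the product of the means. Since $\cosh t\le1+t^2$ for $|t|\le1$, every $u\in C_T$ satisfies

$$Ee^{\xi'^\top u/\gamma}\le E\prod_i\left(1+\frac{\xi_i'^2u_i^2}{\gamma^2}\right)\le\prod_i\left(1+\frac{\|\xi\|^2u_i^2}{d\gamma^2}\right)\le e.$$

It follows that $\Pr\{\xi'^\top u\ge h(\xi')\}\le e^{1-\alpha(\mathcal U)/\gamma}$. Integrating against the distribution of Lemma 3.1 gives $1/(3N)\le e^{1-\alpha(\mathcal U)/\gamma}$, which is (ii). ■

Table 1 lists the resulting conservatism. It is optimal up to logarithmic factors when $N$, $m$ and $K$ are polynomial in $d$, with $N\ge14\Lambda(d+1)$ and $K\ge4d^2+2$.

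**Table 1: The factor $\alpha(\mathcal U)$ for common uncertainty sets**

| $\mathcal U$ | $r$ | $\alpha(\mathcal U)$ |
|---|---|---|
| $\ell_p$ ball, $2\le p\le\infty$ | $1$ | $d^{1/2-1/p}$ |
| $\ell_p$ ball, $1\le p\le2$ | $d^{1/2-1/p}$ | $d^{(1-1/p)(2/p-1)}$, within a factor $\sqrt2$ |
| $\lVert u\rVert_\infty\le1,\ \lVert u\rVert\le\Omega$, with $1\le\Omega\le\sqrt d$ | $1$ | $\Omega$ |
| $\lVert u\rVert_\infty\le1,\ \lVert u\rVert_1\le\Gamma$, with $\Gamma\in\{1,\dots,d\}$ | $\min\{1,\Gamma/\sqrt d\}$ | $\min\{\Gamma,\sqrt\Gamma/r\}$ |

When $r=1$, the factor $\alpha(\mathcal U)$ is the circumradius of $\mathcal U$. This gives the first and third rows.

In the second row, $\|\theta\|_\infty\le1$ and $\|\theta\|\le1/r$ imply $h(\theta)\le(r^{-2})^{1-1/p}$. A vector with $\lfloor r^{-2}\rfloor$ entries equal to one, and the rest zero, attains this bound within a factor $\sqrt2$.

In the last row, $h(\theta)\le\min\{\Gamma\|\theta\|_\infty,\sqrt\Gamma\|\theta\|\}$. A vector with $\Gamma$ entries equal to one, and the rest zero, attains the stated value.

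In particular, for fixed $p\notin\{1,2\}$ and $K\ge4d^2+2$, bounded conservatism on the $\ell_p$ ball requires $\exp(d^{\,c})$ evaluations for large $d$, where $c=c(p)>0$. For $p\in\{1,2\}$ we have $\alpha(\mathcal U)=1$. By (5), any fixed conservatism $1+\delta$ is then attained with a sample size polynomial in $m$, $K$ and $d$.

## 5 Concluding Remarks

We have studied the worst-case violation when the sampling distribution may be chosen freely and the constraint can be evaluated outside the uncertainty set. For sign-symmetric sets and piecewise affine constraints in the range of Theorem 2.11, polynomially many evaluations achieve exactly the exponent that is achieved by convex hulls of polynomially many ellipsoids. The ordinary sampled convex program attains this exponent, and adaptive search does not improve it.

Three questions remain open. First, we do not know whether Lemma 2.9 holds for all centrally symmetric sets. Its proof uses sign symmetry to expand $Z_\theta^{j-1}$ into nonnegative terms. Second, the optimal ellipsoids are explicit in Theorem 4.2, but for a general sign-symmetric set we give no efficient way to compute them. Third, the sample size (5) is exponential in $1/\delta$, and we have not determined the optimal dependence on $\delta$. For small $d$ and high accuracy, the bounds of [16] remain preferable.
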